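\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal D}
\newcommand{\Lo}{\mathcal L_1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Sharp approximation bounds and learning rates for the orthogonal
super greedy algorithm with arbitrary step-size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The orthogonal super greedy algorithm (OSGA) adds $s$ atoms per iteration.
For a dictionary of coherence $M$ and $s\le(2M)^{-1}+1$, Fang, Lin and Xu
bounded its squared error after $k$ iterations by
$\|f-h\|^2+\frac{27}{2sk}\|h\|_{\Lo}^2$, where $h$ is any comparison element.
We remove the restriction on $s$ and replace $27/2$ by
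$\frac{\pi^2}{4}(1+M(s-1))$, which is the best constant for every $s$ and every
$M>0$. We then determine the worst-case error when coherence is not small.
If signed averages of $s$ atoms have norm at most $\nu$, the coefficient of
$\|h\|_{\Lo}^2$ is at most a constant times $\nu^2/k+\min\{M/k^2,1/k^3\}$, and
both terms are necessary. Consequently, on Bessel dictionaries OSGA retains
the worst-case rate of the orthogonal greedy algorithm exactly when
$s=O(k^2+k/M)$. In regression with a bounded Bessel dictionary, the learning
rate $(n/\log n)^{-1/2}$ is reached in $O((n/\log n)^{1/6})$ iterations without
any incoherence assumption.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Greedy algorithms build a sparse approximation by repeatedly searching a
dictionary for atoms that correlate with the current residual. The orthogonal
greedy algorithm (OGA) spends one search and one least squares fit on each atom.
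With $N$ atoms its squared error on the convex hull of the dictionary is
$O(1/N)$ \cite{DT}. Barron et al.\ \cite{BCDD} extended this estimate to
arbitrary targets and made it the basis of a theory of greedy learning.

The orthogonal super greedy algorithm (OSGA) of Liu and Temlyakov \cite{LT1},
also known as generalized orthogonal matching pursuit \cite{WKS}, shares each
search and each fit among $s$ atoms. They showed that the rate of OGA on the
convex hull is preserved when $s$ is at most about $1/(2M)$, where $M$ is the
coherence. Under the same restriction, Fang, Lin and Xu \cite{FLX} treated
arbitrary targets and derived learning rates. The restriction is severe: one
pair of atoms with inner product above $1/2$ forces $s=1$. Since their
experiments succeeded outside this range, they asked which property of the
dictionary really governs OSGA, and how $s$ should be chosen
\cite[Remarks 6.1 and 6.2]{FLX}.

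Several other works are related to these questions. Liu and Temlyakov
\cite{LT2} analyzed a thresholded variant under a Bessel condition. Their bound
involves the number of atoms that pass the threshold, which may be one per
iteration, so it does not guarantee fewer iterations. Wei and Ye \cite{WY}
proved Lebesgue-type inequalities for OSGA under the restricted isometry
property, and Shao et al.\ \cite{Shao} proved such inequalities for the first
$1/(18Ms)$ iterations. For $s=1$, faster rates are known when the convex hull
has small entropy numbers \cite{SX,LS}. To our knowledge, the worst-case error
of OSGA for a general step-size has not been determined. This paper determines
it in the following sense.

For approximation, we first prove the inequality of \cite[Theorem 3.1]{FLX} for
all $s$ and $M$, with the best constant. Already for $s=1$, this lowers the
constant $4$ of \cite[Theorem 2.3]{BCDD} to the optimal value $\pi^2/4$. We next
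show that incoherence can be replaced by a one-sided condition, namely that
signed averages of $s$ atoms be short. The price is an additional term, of order
at most $k^{-3}$, which does not decrease with $s$. Lower bounds match our
estimate up to absolute constants.

For learning, we obtain an oracle inequality for every finite dictionary and
every step-size. For bounded Bessel dictionaries, it gives the learning rate
of \cite{BCDD,FLX} after a number of iterations which is of the order of the
cube root of that used for OGA in \cite{BCDD}.

Section 2 fixes notation and recalls the known estimates. Section 3 states the
results, and Section 4 illustrates them on two coherent dictionaries. The proofs
are in Section 5, and Section 6 discusses the scope of the results.

\section{Greedy-type algorithms}

Let $H$ be a real Hilbert space and $\D\subset H$ a set of at least $s$ unit
vectors. The space $\Lo$ consists of the absolutely convergent sums
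$h=\sum_{g\in\D}c_gg$, and $\|h\|_{\Lo}$ is the infimum of $\sum|c_g|$ over such
representations. The associated $K$-functional is
$$
 K(f,t)=\inf_{h\in\Lo}\{\|f-h\|+t\|h\|_{\Lo}\}.
$$
Given $f\in H$, OSGA with step-size $s$ starts from $r_0=f$ and performs the
following for $j=1,2,\dots$.

1) Choose $S_j\subset\D$ with $|S_j|=s$ and
\begin{equation}\label{select}
 \min_{g\in S_j}|\ip{r_{j-1}}{g}|\ge\sup_{g\in\D\setminus S_j}|\ip{r_{j-1}}{g}|.
\end{equation}

2) Set $r_j=f-P_jf$, where $P_j$ is the orthogonal projection onto
$V_j=\operatorname{span}(S_1\cup\dots\cup S_j)$.

We put $P_0=0$ and assume, as usual, that the sets $S_j$ exist. Ties may be
broken arbitrarily. The case $s=1$ is OGA.

We describe the dictionary by two numbers,
$$
 M(\D)=\sup_{g\ne g'}|\ip{g}{g'}|,\qquad
 \nu_s(\D)=\sup_{S\subset\D,\ |S|=s,\ \sigma_g=\pm1}
 \Big\|\frac1s\sum_{g\in S}\sigma_gg\Big\|.
$$
The first is the coherence. The quantity $s\nu_s(\D)$ is the signed version of
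the fundamental function from the theory of greedy bases \cite{DKKT}. For
$0\le M\le1$ we write
$$
 \mu=\mu(M,s)=\frac{1+M(s-1)}{s},\qquad\text{so that}\qquad M\le\mu\le1 .
$$
If $M(\D)\le M$, then
\begin{equation}\label{range}
 1/s\le\nu_s(\D)^2\le\mu .
\end{equation}
The left inequality follows by averaging over the signs, and the right one by
expanding the square. We call $\D$ \emph{$\Lambda$-Bessel} if
$\|\sum a_gg\|^2\le\Lambda\sum a_g^2$ for all finite sums. In that case
$\nu_s(\D)^2\le\Lambda/s$, whatever the coherence.

The estimates to be improved are the following. Let $f\in H$ and $h\in\Lo$.
For $s=1$, \cite[Theorem 2.3]{BCDD} gives
\begin{equation}\label{bcdd}
 \|r_k\|^2\le\|f-h\|^2+\frac4k\|h\|_{\Lo}^2 .
\end{equation}
For $s\le(2M)^{-1}+1$, \cite[Theorem 3.1]{FLX} states that
\begin{equation}\label{flx}
 \|r_k\|^2\le\|f-h\|^2+\frac{27}{2sk}\|h\|_{\Lo}^2,\qquad
 \|r_k\|\le K\Big(f,\sqrt{\frac{27}{2sk}}\Big).
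\end{equation}
Neither result is used in our proofs.

\section{Approximation and learning with arbitrary step-size}

We set up the regression problem, state the upper and lower approximation
bounds, and then apply the upper bounds to learning.

\subsection{The regression setting}

Let ${\bf z}=(x_i,y_i)_{i=1}^n$, $n\ge2$, be independent samples from a
distribution $\rho$ on $X\times[-L,L]$, where $X\subset\mathbb R^d$. The goal is
to estimate $f_\rho(x)=E(y\mid x)$ in the norm $\|\cdot\|_\rho$ of $L^2(\rho_X)$,
where $\rho_X$ is the marginal on $X$. We use the empirical inner product
$\ip{u}{v}_n=\frac1n\sum_iu(x_i)v(x_i)$ and its norm $\|\cdot\|_n$, and we regard
$y=(y_i)$ as an element of this Euclidean space. Truncation to $[-L,L]$ is
denoted by $\Pi_L$.

\subsection{Approximation capability of OSGA}

Our first theorem uses only the coherence.

\begin{theorem}\label{T1}
Let $M(\D)\le M\le1$. For all $s,k\ge1$, $f\in H$ and $h\in\Lo$,
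\begin{equation}\label{T1a}
 \|r_k\|^2\le\|f-h\|^2+\frac{\pi^2}{4}\,\frac{1+M(s-1)}{sk}\,\|h\|_{\Lo}^2
\end{equation}
and
\begin{equation}\label{T1b}
 \|r_k\|\le K\Big(f,\sqrt{\frac{1+M(s-1)}{sk}}\Big).
\end{equation}
\end{theorem}

In the range $s\le(2M)^{-1}+1$, the two occurrences of $27/2$ in \eqref{flx} thus
become at most $3\pi^2/8<3.71$ and $3/2$. For $s=1$, \eqref{T1a} is \eqref{bcdd}
with $\pi^2/4$ in place of $4$.

For fixed $k$, Theorem \ref{T1} gains at most a constant factor by increasing
$s$ beyond $1/M$. The next theorem has no such limit.

\begin{theorem}\label{T2}
Let $\nu_s(\D)\le\nu\le1$ and put
$\Gamma_k=\frac1k\big(\nu+\frac{1-\nu}{k}\big)^2$. For all $k\ge1$, $f\in H$ and
$h\in\Lo$,
\begin{equation}\label{T2a}
 \|r_k\|^2\le\|f-h\|^2+\frac{\pi^2}{4}\Gamma_k\|h\|_{\Lo}^2,\qquad
 \|r_k\|\le K\big(f,\sqrt{\Gamma_k}\big).
\end{equation}
If in addition $M(\D)\le M\le1$, then
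\begin{equation}\label{T2b}
 \|r_k\|^2\le\|f-h\|^2+40\,\Phi_k\|h\|_{\Lo}^2,\qquad
 \Phi_k:=\frac{\nu^2}{k}+\min\Big\{\frac{M}{k^2},\frac1{k^3}\Big\}.
\end{equation}
\end{theorem}

In particular, if $f$ lies in the interpolation space $[H,\Lo]_{\theta,\infty}$,
that is, if $K(f,t)\le Ct^\theta$ for all $t>0$, then
$\|r_k\|\le C\min\{\mu/k,\Gamma_k\}^{\theta/2}$.

To express sharpness, let $\mathcal W_k=\mathcal W_k(s,M,\nu)$ be the least number
such that
$$
 \|r_k\|^2\le\|f-h\|^2+\mathcal W_k\|h\|_{\Lo}^2
$$
for all $H$, all $\D$ with $M(\D)\le M$ and $\nu_s(\D)\le\nu$, all $f$ and $h$,
and all runs of OSGA. Let $\mathcal W_k^0$ be defined in the same way with $h=f$
only. By \eqref{range}, the relevant values are $1/s\le\nu^2\le\mu$, and
$\nu^2=\mu$ imposes nothing beyond the coherence bound.

\begin{theorem}\label{T3}
Let $s\ge1$, $0\le M\le1$ and $1/s\le\nu^2\le\mu$.

{\rm(a)} If $\nu^2\ge\min\{2/s,\mu\}$, then for every $k\ge1$,
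$$
 \frac{\Phi_k}{76}\le\mathcal W_k^0\le\mathcal W_k\le40\,\Phi_k .
$$

{\rm(b)} If $M>0$, and if $s=1$ or $\nu^2>1/s$, then
$$
 \lim_{k\to\infty}k\,\mathcal W_k=\frac{\pi^2}{4}\nu^2,\qquad
 \lim_{k\to\infty}k\,\mathcal W_k^0=\nu^2 .
$$
\end{theorem}

Taking $\nu^2=\mu$ in (b) shows that the constants in \eqref{T1a} and \eqref{T1b}
cannot be lowered for any fixed $s\ge1$ and $M>0$.

The example which gives the second term of $\Phi_k$ is $2$-Bessel, and the lower
bound $1/(4sk)$ holds already for orthonormal systems. Hence, for fixed
$\Lambda\ge2$, the worst case over $\Lambda$-Bessel dictionaries of coherence at
most $M$ has order $(sk)^{-1}+\min\{Mk^{-2},k^{-3}\}$. It is comparable to the
bound $(sk)^{-1}$ for OGA with the same number of atoms if and only if
\begin{equation}\label{threshold}
 s=O(k^2+k/M).
\end{equation}
This is the sharp replacement for the condition $s\le(2M)^{-1}+1$ on such
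dictionaries.

\subsection{OSGA learning}

Fix $g_1,\dots,g_N\in L^2(\rho_X)$, independent of the sample, and let $s\le N$.
As in \cite[Algorithm 1]{FLX}, run $m$ iterations of OSGA on $y$ in the empirical
inner product, with atoms $g_i/\|g_i\|_n$. An atom that vanishes on the sample is
replaced by $0$. Let $f^s_{{\bf z},m}$ be the resulting linear combination of the
selected functions; if it is not unique, any measurable choice will do. Let
$M_{\bf z}$ and $\nu_{\bf z}$ be the two parameters of this empirical dictionary,
and set
$$
 \Gamma_{\bf z}=\frac1m\min\Big\{\mu(M_{\bf z},s),\
 \Big(\nu_{\bf z}+\frac{1-\nu_{\bf z}}m\Big)^2\Big\}.
$$

\begin{theorem}\label{T4}
For all $m\ge1$ and all $h=\sum_{i=1}^Nc_ig_i$,
\begin{align*}
 E\|\Pi_Lf^s_{{\bf z},m}-f_\rho\|_\rho^2\le{}&2\|h-f_\rho\|_\rho^2
 +\frac{\pi^2}2E\Big[\Gamma_{\bf z}\Big(\sum_i|c_i|\,\|g_i\|_n\Big)^2\Big]\\
 &+CL^2\frac{sm\log(nN)}n,
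\end{align*}
where $C$ is an absolute constant.
\end{theorem}

The random factor $\Gamma_{\bf z}$ can be controlled by a condition on the
population alone.

\begin{corollary}\label{C5}
Suppose that $\|g_i\|_\rho=1$, $|g_i|\le R$, and $\{g_i\}$ is $\Lambda$-Bessel in
$L^2(\rho_X)$. Suppose that $\varepsilon=(\log(nN)/n)^{1/2}\le1$, and take
$m=\lceil\varepsilon^{-1/3}\rceil$ and $s=\lceil\varepsilon^{-2/3}\rceil\le N$.
Then for all $h=\sum_ic_ig_i$,
$$
 E\|\Pi_Lf^s_{{\bf z},m}-f_\rho\|_\rho^2\le2\|h-f_\rho\|_\rho^2
 +C(\Lambda,R)\Big(L^2+\Big(\sum_i|c_i|\Big)^2\Big)\varepsilon .
$$
\end{corollary}

The prior used in \cite{BCDD,FLX} provides an $h$ with $\sum|c_i|\le B$ and
$\|h-f_\rho\|_\rho\le BN^{-r}$, where $N\sim n^a$ and $a\ge\max\{1,1/(4r)\}$.
Under this prior, Corollary \ref{C5} gives the rate $(n/\log n)^{-1/2}$ after
$O((n/\log n)^{1/6})$ iterations. When the coherence stays bounded away from zero,
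the bounds of \cite{BCDD,FLX} need of order $(n/\log n)^{1/2}$ iterations.

\section{Illustrative examples}

\subsection{Two orthonormal bases}

A union of two orthonormal bases is $2$-Bessel, and its coherence can be
arbitrarily close to $1$. Then \eqref{flx} applies only to $s=1$. In contrast,
\eqref{T2a} gives, for all $s\le k^2$,
$$
 \|r_k\|^2-\|f-h\|^2\le\frac{\pi^2(1+\sqrt2)^2}{4sk}\|h\|_{\Lo}^2
 \le\frac{14.4}{sk}\|h\|_{\Lo}^2 .
$$
For instance, $1000$ atoms may be selected in ten iterations with this guarantee.

\subsection{Cosines under a nonuniform design}

Let $X=[0,1]$, let $\rho_X$ have density $1+\frac12\cos\pi x$, and let
$g_i(x)=\sqrt2\cos\pi ix$ for $1\le i\le N$. Then $\|g_i\|_\rho=1$, and consecutive
atoms have inner product $1/4$. With this coherence, \eqref{flx} allows only
$s\le3$. Since the density is at most $3/2$, Corollary \ref{C5} applies with
$\Lambda=3/2$ and $R=\sqrt2$. For $N\sim n^a$, $a\ge1$, it allows $s$ of order
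$(n/\log n)^{1/3}$.

\section{Proofs}

We begin with a reduction and two lemmas. Fix $f$ and a run of OSGA. By
continuity and homogeneity, it suffices to prove the upper bounds with
$\|h\|_{\Lo}$ replaced by $1$, for finite sums
\begin{equation}\label{finite}
 h=\sum c_gg,\qquad\sum|c_g|\le1 .
\end{equation}
The proofs of \eqref{T1a}, \eqref{T1b} and \eqref{T2a} use only $\|g\|\le1$, and
they apply without change to indexed families with repeated atoms. They therefore
cover the empirical dictionary of Section 3.3.

Write $e=f-h$ and
$$
 t_j=\ip{r_j}{h},\quad x_j=\|r_{j-1}-r_j\|,\quad
 A_j=2t_j-\|P_je\|^2,\quad\delta_j=\|r_j\|-\|e\| .
$$
Expanding $r_j=(I-P_j)h+(I-P_j)e$ gives
\begin{equation}\label{excess}
 \|r_j\|^2-\|e\|^2=A_j-\|(I-P_j)h\|^2\le A_j .
\end{equation}
Thus the squared estimates follow from bounds on $A_k$, and the $K$-functional
estimates follow from bounds on $\delta_k$. Part (i) of the next lemma produces
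the constant $\pi^2/4$. Part (ii) is a variant of the recursion in \cite{DT}.

\begin{lemma}\label{L1}
Let $0\le l<k$. Suppose that $\gamma_j>0$ and $t_{j-1}\le\sqrt{\gamma_j}\,x_j$
for $l<j\le k$, and put $T=\sum_{j=l+1}^k1/\gamma_j$.

{\rm(i)} If $A_k>0$, then $\omega=\min_{l\le j\le k}t_j$ is positive, and
\begin{align}
 \omega^2T&\le A_l-A_k,\label{L1a}\\
 A_k+\omega^2T+\frac{\omega^2}{t_l}+\|P_le\|^2&\le\pi\omega.\label{L1b}
\end{align}
In particular, $A_k\le\pi^2/(4T)$.

{\rm(ii)} If $\delta_k>0$, then $\delta_k^{-2}\ge\delta_l^{-2}+T$.
\end{lemma}

\begin{proof}
(i) Let $Q_j=P_j-P_{j-1}$ and $y_j=\|Q_jh\|$. Then $x_j=\|Q_jf\|$,
$t_{j-1}-t_j=\ip{Q_jf}{Q_jh}\le x_jy_j$, and
$$
 A_{j-1}-A_j=2\ip{Q_jf}{Q_jh}+\|Q_jf-Q_jh\|^2=x_j^2+y_j^2 .
$$
So $2t_j\ge A_j\ge A_k>0$ for $j\le k$, and $\omega>0$. Since
$1/\gamma_j\le x_j^2/t_{j-1}^2$, for $l<j\le k$ we have
\begin{equation}\label{onestep}
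 A_{j-1}-A_j-\frac{\omega^2}{\gamma_j}\ge
 \Big(1-\frac{\omega^2}{t_{j-1}^2}\Big)x_j^2+y_j^2\ge0 .
\end{equation}
Summation gives \eqref{L1a}.

For $t\ge\omega$ define
$$
 G(t)=2\sqrt{t^2-\omega^2}+2\omega\arcsin(\omega/t).
$$
Then $G(\omega)=\pi\omega$ and $G'(t)=2\sqrt{1-\omega^2/t^2}$, so $G$ is increasing
and convex. Moreover $G(t)-2t\to0$ as $t\to\infty$, and $2-G'(t)\ge\omega^2/t^2$.
Integrating over $[t,\infty)$ yields $G(t)\ge2t+\omega^2/t$.

By the arithmetic-geometric mean inequality and convexity, the middle expression
in \eqref{onestep} is at least
$$
 G'(t_{j-1})x_jy_j\ge G'(t_{j-1})(t_{j-1}-t_j)\ge G(t_{j-1})-G(t_j).
$$
Choose $J\in[l,k]$ with $t_J=\omega$. Sum \eqref{onestep}, using this lower bound
for $j\le J$ and the lower bound $0$ for $j>J$. We obtain
$$
 A_l-A_k-\omega^2T\ge G(t_l)-G(\omega)\ge2t_l+\omega^2/t_l-\pi\omega,
$$
which is \eqref{L1b}. Finally, $\pi\omega-T\omega^2\le\pi^2/(4T)$.

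(ii) The $\delta_j$ are nonincreasing, hence positive for $j\le k$. We have
$t_{j-1}=\|r_{j-1}\|^2-\ip{r_{j-1}}{e}\ge\|r_{j-1}\|\delta_{j-1}$, and therefore
$$
 0<\|r_j\|^2=\|r_{j-1}\|^2-x_j^2\le\|r_{j-1}\|^2(1-\delta_{j-1}^2/\gamma_j).
$$
Put $q=(1-\delta_{j-1}^2/\gamma_j)^{1/2}\in(0,1)$. Then
$\delta_j\le q\|r_{j-1}\|-\|e\|\le q\delta_{j-1}$. Hence
$\delta_j^{-2}\ge\delta_{j-1}^{-2}+1/\gamma_j$, and we sum over $j$.
\end{proof}

The \emph{mass} of a partial sum of \eqref{finite} is the sum of the corresponding
$|c_g|$. Let $h_j$ be the partial sum over the atoms first selected at iteration
$j$, and let $u_j$ be the partial sum over the atoms outside
$S_1\cup\dots\cup S_j$. Denote their masses by $b_j$ and $d_j$. Then
$$
 \sum_jb_j\le1,\qquad b_j+d_j=d_{j-1}\le1 .
$$
Finally let $w_j=\frac1s\sum_{g\in S_j}\sigma_gg$, with signs chosen so that
$\sigma_g\ip{r_{j-1}}{g}\ge0$.

\begin{lemma}\label{L2}
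For every $j\ge1$, $t_{j-1}\le\|h_j+d_jw_j\|\,x_j$.
\end{lemma}

\begin{proof}
By \eqref{select}, $|\ip{r_{j-1}}{g}|\le\ip{r_{j-1}}{w_j}$ for $g\notin S_j$.
Since $r_{j-1}\perp V_{j-1}$,
$$
 t_{j-1}=\ip{r_{j-1}}{h_j+u_j}\le\ip{r_{j-1}}{h_j+d_jw_j}.
$$
The vector $h_j+d_jw_j$ lies in $V_j$, so $r_{j-1}$ may be replaced by
$r_{j-1}-r_j$ in the last inner product.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
As in \cite{LT1}, the first iteration is treated separately. That iteration
responds to $f$ rather than to $h$, so we first replace $h$ by an element for
which the two can be compared.

\emph{Step 1: the choice of $h$.} Let $\D'$ consist of $S_1$ and the atoms in
\eqref{finite}. Replace $h$ by the point of $\operatorname{conv}(\D'\cup-\D')$
nearest to $f$. This preserves the form \eqref{finite} and does not increase
$\|e\|$, so it suffices to treat the new $h$. All notation now refers to it.

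With $\tau=\ip{e}{h}$, the nearest point property gives $|\ip{e}{g}|\le\tau$ for
$g\in\D'$. Since $\tau=\sum c_g\ip{e}{g}\le\tau\sum|c_g|\le\tau$, we have
$c_g\ip{e}{g}=\tau|c_g|$ for every $g$. Let $v$ be a partial sum of mass $b$ which
involves no atom of $S_1$. Then $\ip{e}{v}=b\tau\ge b\ip{e}{w_1}$. The selection
rule gives the first inequality below, and subtraction gives the second:
\begin{equation}\label{kkt}
 \ip{f}{v}\le b\ip{f}{w_1},\qquad\ip{h}{v}\le b\ip{h}{w_1}.
\end{equation}

The coherence bound gives $|\ip{g}{w_j}|\le\mu$ for every $g\in\D$, whether or not
$g\in S_j$. Consequently, for disjoint partial sums $v,v'$ of masses $b,b'$,
\begin{equation}\label{coh}
 \|w_j\|^2\le\mu,\qquad|\ip{v}{w_j}|\le\mu b,\qquad|\ip{v}{v'}|\le Mbb'\le\mu bb'.
\end{equation}

\emph{Step 2: the iterations $j\ge2$.} By \eqref{kkt} and \eqref{coh},
\begin{equation}\label{hj}
 \|h_j\|^2=\ip{h}{h_j}-\ip{h-h_j}{h_j}\le\mu b_j+\mu b_j(1-b_j)\qquad(j\ge2).
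\end{equation}
For $i\ge1$ put $\beta_i=2b_i(1-b_i)\in[0,\frac12]$, so that
$d_i^2\le(1-b_i)^2\le1-\beta_i$. For $j\ge2$ we obtain
\begin{align*}
 \|h_j+d_jw_j\|^2&\le\mu(2b_j-b_j^2+2b_jd_j+d_j^2)=\mu(d_{j-1}^2+\beta_j)\\
 &\le\mu(1-\beta_{j-1}+\beta_j)=:\gamma_j .
\end{align*}
The $\gamma_j$ are positive, and by telescoping
$\sum_{j=2}^k\gamma_j\le\mu(k-\frac12)$. Thus, for $k\ge2$, Lemma \ref{L1} applies
with $l=1$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{Tbound}
 T\ge\frac{(k-1)^2}{\mu(k-1/2)}\ge\frac{k-3/2}{\mu}.
\end{equation}

\emph{Step 3: the first iteration.} Let $e'$ be either $e$ or $0$. Put $f'=h+e'$,
$z=\|P_1e'\|/\sqrt\mu$ and $d=d_1$. In both cases \eqref{kkt} gives
$\ip{f'}{u_1}\le d\ip{f'}{w_1}=d\ip{P_1f'}{w_1}$. Therefore
\begin{align*}
 \ip{(I-P_1)f'}{h}&=\ip{f'}{u_1}-\ip{P_1f'}{u_1}\le\ip{P_1f'}{dw_1-u_1}\\
 &=\ip{h_1}{dw_1-u_1}+\ip{P_1u_1+P_1e'}{dw_1-P_1u_1}\\
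 &\le2\mu d(1-d)+\tfrac14\mu(d+z)^2 .
\end{align*}
The last line uses \eqref{coh}, $b_1\le1-d$, and $\ip{a}{a'}\le\frac14\|a+a'\|^2$.
Maximizing over $d\in\mathbb R$, we find
\begin{equation}\label{first}
 \ip{(I-P_1)f'}{h}\le\tfrac17\mu(4+2z+2z^2).
\end{equation}

\emph{Step 4: conclusion.} With $e'=0$, \eqref{first} gives
$\delta_1\le\|(I-P_1)h\|\le\sqrt{4\mu/7}$. This proves \eqref{T1b} for $k=1$. If
$k\ge2$ and $\delta_k>0$, then Lemma \ref{L1}(ii) and \eqref{Tbound} give
$\delta_k^{-2}\ge(7/4+k-3/2)/\mu\ge k/\mu$. This proves \eqref{T1b}.

With $e'=e$, \eqref{first} bounds $t_1$, and so
$$
 A_1=2t_1-\mu z^2\le\tfrac17\mu(8+4z-3z^2)\le\tfrac43\mu .
$$
Suppose that $A_k>\pi^2\mu/(4k)$. Then $k\ge2$. By \eqref{L1a} and \eqref{Tbound},
$\omega^2\le\frac89\mu^2$ if $k\ge3$. If $k=2$, then $A_2>\mu$, and the same
inequalities give $\omega^2\le\frac23\mu^2$. In either case $\omega\le\mu$, whence
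$$
 \frac{\omega^2}{t_1}+\|P_1e\|^2\ge\frac{\omega^2}{\mu}
 \Big(\frac7{4+2z+2z^2}+z^2\Big)\ge\frac{3\omega^2}{2\mu}.
$$
The last inequality is equivalent to $2z^4+2z^3+z^2-3z+1\ge0$. For $z\ge0$, the
tangent bounds $2z^4\ge z-\frac38$ and $2z^3\ge\frac32z-\frac12$ show that this
polynomial is at least $(z-\frac14)^2+\frac1{16}$. Now \eqref{L1b} and
\eqref{Tbound} give
$$
 A_k\le\pi\omega-k\omega^2/\mu\le\pi^2\mu/(4k),
$$
a contradiction. By \eqref{excess}, this proves \eqref{T1a}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Since $\|h_j\|\le b_j$, $\|w_j\|\le\nu$ and $d_j\le1-b_j$, Lemma \ref{L2} allows
us to apply Lemma \ref{L1} with $l=0$ and $\sqrt{\gamma_j}=\nu+(1-\nu)b_j$. Since
$\sum b_j\le1$, the mean of these $k$ numbers is at most $\nu+(1-\nu)/k$. By
convexity of $u\mapsto u^{-2}$, we get $T\ge1/\Gamma_k$. The two parts of
Lemma \ref{L1} give \eqref{T2a}.

If $M\ge1/k$, then \eqref{T2b} follows from $\Gamma_k\le2\nu^2/k+2/k^3$. Let
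$M<1/k$, and note that $\mu\le M+\nu^2$ by \eqref{range}. For $k=1$, use
\eqref{T1a}. For $k\ge2$, choose $h$ as in Step 1 above. By \eqref{hj},
Lemma \ref{L1} applies with $l=1$ and $\gamma_j=2\nu^2+4\mu b_j$. Then
$$
 \frac1T\le\frac{\sum_{j=2}^k\gamma_j}{(k-1)^2}
 \le\frac{2\nu^2}{k-1}+\frac{4\mu}{(k-1)^2}\le\frac{12\nu^2}k+\frac{16M}{k^2}.
$$
Since $\pi^2/4<5/2$, \eqref{T2b} follows.
\end{proof}

For the lower bounds, a \emph{regular $p$-tuple}, $p\ge2$, is a family of $p$ unit
vectors with mutual inner products $-1/(p-1)$. Its sum is zero. Each regular tuple
below is placed in its own subspace, orthogonal to all vectors introduced before
it and to all other tuples.

\begin{proof}[Proof of Theorem \ref{T3}]
The upper bounds in (a) and (b) follow from Theorem \ref{T2}.

Let $\alpha\in[0,1)$ satisfy $\alpha\le M$ and $\lambda:=\mu(\alpha,s)\le\nu^2$. We
can make $\lambda$ arbitrarily close to $\nu^2$, and in case (b) we can do so with
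$\alpha>0$. By \eqref{range}, every dictionary of coherence at most $\alpha$ is
admissible. Let $B_1,B_2,\dots$ be mutually orthogonal blocks, each consisting of
$s$ unit vectors with mutual inner products $\alpha$. The vectors
$$
 \varphi_j=\frac1{s\sqrt\lambda}\sum_{g\in B_j}g
$$
are orthonormal, and $\ip{g}{\varphi_j}=\sqrt\lambda$ for $g\in B_j$.

\emph{Step 1: the first term in {\rm(a)}.} Take $\D=B_1\cup\dots\cup B_{2k}$ and
$f=\sqrt\lambda\sum_{j\le2k}c_j\varphi_j$, where $c_1>\dots>c_{2k}>0$ and
$\sum c_j=1$. Then $\|f\|_{\Lo}\le1$, OSGA selects $S_j=B_j$, and
$\|r_k\|^2=\lambda\sum_{j>k}c_j^2$. Letting $c_j\to1/(2k)$ and $\lambda\to\nu^2$
gives
\begin{equation}\label{low1}
 \mathcal W_k^0\ge\frac{\nu^2}{4k}.
\end{equation}
If $sM<4k$, then $M/k^2\le4/(sk)\le4\nu^2/k$, and (a) follows.

\emph{Step 2: the second term in {\rm(a)}.} Suppose that $sM\ge4k$. Then
$\mu\ge M\ge4/s$, so $\nu^2\ge2/s$. We construct a $2$-Bessel dictionary of
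coherence at most $M$ which shows that
\begin{equation}\label{low2}
 \mathcal W_k^0\ge\frac{\min\{M,1/k\}}{72k^2}.
\end{equation}
Together with \eqref{low1}, this gives $\Phi_k\le76\,\mathcal W_k^0$. The idea is
to make the first projection turn orthonormal atoms into a chain, along which OSGA
advances by one link per iteration. The chain is modeled on the tridiagonal
example for first-order methods \cite[Section 2.1.2]{Nes}.

Put $q=\lfloor1/(Mk)\rfloor+1$, $\ell=qk$ and $p=\lfloor1/M\rfloor+2$. Then
$\ell\ge2$, $p\ge3$, and
$$
 \frac1M<\ell\le\frac2{\min\{M,1/k\}},\qquad\frac1{p-1}<M,\qquad
 q\le s,\qquad1+kp\le s .
$$
Take orthonormal vectors $g_0,e_0,\dots,e_{k-1}$ and a $k$-dimensional space $Z$
orthogonal to them. Set $e_k=0$, $a_j=e_{j-1}-e_j$ for $1\le j\le k$, and
$\beta=1/(k\sqrt q)$. The Gram matrix $A$ of the $a_j$ has norm at most $4$, and
$k\beta^2=1/\ell\le1/2$. Hence $I-A/9-\beta^2{\bf1}{\bf1}^{\top}$ is positive
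definite, and is the Gram matrix of some $z_1,\dots,z_k\in Z$. The vectors
$$
 v_j=\tfrac13a_j+z_j-\beta g_0,\qquad1\le j\le k,
$$
are then orthonormal. For each $j$ take a regular $q$-tuple $(\xi_{j,i})_i$ and put
$$
 g_{j,i}=q^{-1/2}v_j+(1-1/q)^{1/2}\xi_{j,i},\qquad1\le i\le q,
$$
omitting the second term if $q=1$. These $\ell$ vectors are orthonormal, and
$\ip{g_0}{g_{j,i}}=-1/\ell$. Thus
$$
 f_0:=g_0+\frac1\ell\sum_{j,i}g_{j,i}
 =\Big(1-\frac1\ell\Big)g_0+\beta\sum_jz_j+\frac\beta3e_0
$$
is orthogonal to every $g_{j,i}$, while $\ip{f_0}{g_0}>0$.

Choose an orthonormal basis $\zeta_1,\dots,\zeta_k$ of $Z$ with
$\ip{f_0}{\zeta_j}\ge0$. For each $j$ take a regular $p$-tuple $(\xi'_{j,i})_i$,
and for small $\eta>0$ put
$$
 \psi_{j,i}=\eta(\zeta_j+g_0)+(1-2\eta^2)^{1/2}\xi'_{j,i},\qquad1\le i\le p .
$$
Finally take orthonormal \emph{fillers} $o_1,\dots,o_{sk}$, orthogonal to all the
preceding vectors. Let $\D$ consist of $g_0$, the $g_{j,i}$, the $\psi_{j,i}$ and
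the fillers. At $\eta=0$, the off-diagonal entries of its Gram matrix are $0$,
$-1/\ell$ or $-1/(p-1)$, all of modulus less than $M$. The largest eigenvalue is
$\max\{1+\ell^{-1/2},p/(p-1)\}<2$. Fix $\eta>0$ so small that $M(\D)\le M$ and
$\D$ is $2$-Bessel. Then $\nu_s(\D)^2\le2/s\le\nu^2$.

Let $f=f_0+\epsilon\sum_i2^{-i}o_i$ with $\epsilon>0$ small, so that
$\|f\|_{\Lo}\le2+\epsilon$. We check below that at each of the first $k$ iterations
at most $s$ non-filler atoms have nonzero correlation with the residual, and that
these correlations do not depend on $\epsilon$. For small $\epsilon$, OSGA must
then select these atoms and complete the batch with unused fillers.

At the first iteration the atoms in question are $g_0$ and the $kp$ atoms
$\psi_{j,i}$. Since $\sum_i\psi_{j,i}=p\eta(\zeta_j+g_0)$, their span is
$\mathbb Rg_0\oplus Z\oplus\operatorname{span}\{\xi'_{j,i}\}$. So, apart from its
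filler component, $r_1$ equals $\beta e_0/3$. Suppose inductively that $j<k$ and
that, apart from its filler component, $r_j$ equals
\begin{equation}\label{chain}
 \frac{\beta}{3j}(e_0+\dots+e_{j-1}).
\end{equation}
This vector is orthogonal to $a_i$ exactly when $i\ne j$. Hence the only non-filler
atoms correlated with it are $g_{j,1},\dots,g_{j,q}$. Selecting them adds $a_j$ and
the $\xi_{j,i}$ to the span. The component of $e_0$ orthogonal to $a_1,\dots,a_j$
is $(e_0+\dots+e_j)/(j+1)$, which gives \eqref{chain} for $j+1$. Therefore
$$
 \|r_k\|^2\ge\frac{\beta^2}{9k}=\frac1{9k^2\ell}.
$$
Dividing by $(2+\epsilon)^2$ and letting $\epsilon\to0$ proves \eqref{low2}.

\emph{Step 3: a construction for {\rm(b)}.} Let $\alpha>0$. Consider numbers
$t_0>\dots>t_k>0$, $x_1>\dots>x_k>0$ and $x_{k+1}>0$. Put
$y_j=(t_{j-1}-t_j)/x_j$ for $j\le k$ and $y_{k+1}=t_k/x_{k+1}$, and define
$$
 f=\sum_{j=1}^{k+1}x_j\varphi_j,\qquad h=\sum_{j=1}^{k+1}y_j\varphi_j .
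$$
Assume that
\begin{equation}\label{cond}
 \|h\|\le\alpha,\qquad\sqrt\lambda\,x_j>t_{j-1}\quad(1\le j\le k).
\end{equation}
Take a regular $p$-tuple $(\xi_i)$ with $p\ge1+1/\alpha$. Let $\D$ consist of
$B_1,\dots,B_k$ and the $p$ extra atoms $h+(1-\|h\|^2)^{1/2}\xi_i$. Then
$M(\D)\le\alpha$. Since $h$ is the average of the extra atoms, $\|h\|_{\Lo}\le1$.

If $r_{j-1}=\sum_{i\ge j}x_i\varphi_i$, then its correlation is $\sqrt\lambda\,x_i$
with the atoms of $B_i$ for $j\le i\le k$, and $t_{j-1}$ with each extra atom. By
\eqref{cond} and induction, $S_j=B_j$ for $j\le k$, and
$r_k=x_{k+1}\varphi_{k+1}$. Thus
\begin{equation}\label{low3}
 \mathcal W_k\ge\|r_k\|^2-\|f-h\|^2=2t_k-y_{k+1}^2-\sum_{j=1}^k(x_j-y_j)^2 .
\end{equation}

\emph{Step 4: the two limits.} Fix $\theta_0\in(0,\pi/2)$, and let
$\delta=(\pi/2-\theta_0)/k$ and $\theta_j=\theta_0+j\delta$. Choose
$$
 t_j=\frac{\lambda\delta}{\sin\theta_j},\qquad
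 x_j=\Big(1+\frac1k\Big)\frac{t_{j-1}}{\sqrt\lambda}\quad(j\le k),\qquad
 x_{k+1}=kt_k .
$$
Then $y_{k+1}=1/k$ and, uniformly in $j\le k$ as $k\to\infty$,
$$
 x_j=\sqrt\lambda\,\delta\csc\theta_{j-1}+O(k^{-2}),\qquad
 y_j=\sqrt\lambda\,\delta\cot\theta_{j-1}+O(k^{-2}).
$$
In particular $\|h\|^2=O(1/k)$, so \eqref{cond} holds for large $k$. Since
$\csc\theta-\cot\theta=\tan(\theta/2)$ and
$\int_0^{\pi/2}\tan^2(\theta/2)\,d\theta=2-\pi/2$, \eqref{low3} gives
$$
 \mathcal W_k\ge\lambda\delta\Big(2-\int_{\theta_0}^{\pi/2}\tan^2\frac\theta2\,d\theta\Big)
 -O(k^{-2})\ge\frac{\pi\lambda}{2k}\Big(\frac\pi2-\theta_0\Big)-O(k^{-2}).
$$
Letting $k\to\infty$, and then $\theta_0\to0$ and $\lambda\to\nu^2$, we obtain
$\liminf k\mathcal W_k\ge\pi^2\nu^2/4$.

For $\mathcal W_k^0$, fix $J\ge\alpha^{-2}$ and $0<\kappa<J/(J+1)$. Choose
$t_j=\kappa\lambda/(j+J)$, $x_j=\sqrt{t_{j-1}-t_j}$ for $j\le k$, and
$x_{k+1}=\sqrt{t_k}$. Then $x_1>\dots>x_k$, $h=f$ and $\|h\|^2=t_0\le\alpha^2$.
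Moreover
$$
 \lambda x_j^2=\frac{\kappa\lambda^2}{(j+J-1)(j+J)}>t_{j-1}^2,
$$
so \eqref{cond} holds. Hence $\mathcal W_k^0\ge\|r_k\|^2=\kappa\lambda/(k+J)$. Let
$k\to\infty$, and then $J\to\infty$, $\kappa\to1$ and $\lambda\to\nu^2$.
\end{proof}

The passage from approximation to learning follows the method of \cite{BCDD}. We
use two published facts. The first is \cite[Theorem 11.4]{GKKW} with $B=1$,
$\epsilon=1/2$ and $\beta=1/n$. The second is the standard consequence of
\cite[Theorems 9.4 and 9.5]{GKKW}.

\begin{lemma}\label{L3}
Let $L=1$. For a class $\mathcal F$ of functions $X\to[-1,1]$, let
$\mathcal N(\mathcal F)$ be the supremum, over $x_1,\dots,x_n$, of its empirical
$L^1$ covering number at radius $1/(40n)$. Put
$$
 U(\phi)=\|\phi-f_\rho\|_\rho^2-2\big(\|y-\phi\|_n^2-\|y-f_\rho\|_n^2\big).
$$

{\rm(i)} For $u>0$, the probability that $U(\phi)\ge u+1/n$ for some
$\phi\in\mathcal F$ is at most $14\,\mathcal N(\mathcal F)\exp(-un/2568)$.

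{\rm(ii)} If $V$ is a linear space of dimension at most $D$, then
$\mathcal N(\Pi_1V)\le(C_0n)^{2(D+1)}$ with an absolute constant $C_0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T4}]
By scaling, let $L=1$. The selected space depends on the outputs, so we take for
$\mathcal F$ the union of the classes $\Pi_1V$ over all spans $V$ of
$\min\{sm,N\}$ of the functions $g_i$. There are at most $N^{sm}$ such spans. By
Lemma \ref{L3}(ii), $\log\mathcal N(\mathcal F)\le C_1sm\log(nN)$. Since
$\phi=\Pi_1f^s_{{\bf z},m}$ belongs to $\mathcal F$, integrating the tail bound in
Lemma \ref{L3}(i) gives $EU(\phi)\le Csm\log(nN)/n$.

Truncation does not increase the empirical error. Hence \eqref{T1a} and
\eqref{T2a} give
$$
 \|y-\phi\|_n^2\le\|y-h\|_n^2+\frac{\pi^2}4\Gamma_{\bf z}
 \Big(\sum_i|c_i|\,\|g_i\|_n\Big)^2 .
$$
For the fixed function $h$, we have
$E(\|y-h\|_n^2-\|y-f_\rho\|_n^2)=\|h-f_\rho\|_\rho^2$. Inserting these facts into
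the definition of $U(\phi)$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C5}]
Let $\Delta=\max_{i,j}|\ip{g_i}{g_j}_n-\ip{g_i}{g_j}_\rho|$. Since $|g_ig_j|\le R^2$,
Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$
 E\Delta\le R^2\sqrt{2\log(2N^2)/n}\le2R^2\varepsilon .
$$
For all coefficients $a_i$,
$$
 \Big\|\sum a_ig_i\Big\|_n^2\le\Lambda\sum a_i^2+\Delta\Big(\sum|a_i|\Big)^2 .
$$
If $\Delta\le1/2$, then $\|g_i\|_n^2\ge1/2$, and taking $a_i=\pm1/(s\|g_i\|_n)$ on
$s$ indices gives $\nu_{\bf z}^2\le2\Lambda/s+2\Delta$. If $\Delta>1/2$, the same
bound holds because $\nu_{\bf z}\le1$. Therefore
$$
 E\Gamma_{\bf z}\le\frac{2E\nu_{\bf z}^2}{m}+\frac2{m^3}
 \le(4\Lambda+8R^2+2)\varepsilon .
$$
Now apply Theorem \ref{T4}, using $\|g_i\|_n\le R$ and
$sm\varepsilon^2\le4\varepsilon$.
\end{proof}

\section{Concluding remarks}

We have extended the approximation theorem of \cite{FLX} to all step-sizes with the
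optimal constant, determined the worst-case order of the error in terms of $k$, $M$
and $\nu_s$, and derived learning rates which need no incoherence. Three remarks
describe what these results say about the use of OSGA.

\begin{remark}
Theorem \ref{T3} answers the question of \cite[Remark 6.1]{FLX} in the worst-case
sense. For large $k$, the gain per iteration over OGA is the factor $\nu_s^{-2}$,
and coherence affects only a term of lower order. The lower bounds concern classes
of dictionaries, and an individual dictionary may behave better. In the narrow range
$1/s\le\nu^2<\min\{2/s,\mu\}$ our upper bounds hold, but we do not claim that they
are sharp uniformly in $k$.
\end{remark}

\begin{remark}
Concerning the choice of step-size raised in \cite[Remark 6.2]{FLX}, suppose that
only a Bessel bound $\Lambda\ge2$ is known and that $D=sk$ atoms are to be used. By
\eqref{threshold}, the largest step-size which preserves the worst-case squared error
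$O(1/D)$ has order $D^{2/3}$. This is the choice made in Corollary \ref{C5}. Its
optimality is proved for approximation; we have not proved a lower bound on the number
of iterations in the statistical problem.
\end{remark}

\begin{remark}
Exact selection is not essential. If the right side of \eqref{select} is multiplied
by a weakness parameter $\vartheta\in(0,1]$, then Lemma \ref{L2} holds with
$d_j/\vartheta$ in place of $d_j$. Taking $\sqrt{\gamma_j}=b_j+\nu/\vartheta$ in
Lemma \ref{L1} gives \eqref{T2a} with $\Gamma_k$ replaced by
$k^{-1}(\nu/\vartheta+1/k)^2$.
\end{remark}

\end{document}
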